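# Fill Rate Feasibility in Flexible Production Networks: A Proof by One Maximum Flow

Claude

*Autonomous unpublished manuscript*

When finitely many plants with fixed, divisible capacities serve several products in a single period, which expected fill rates can be delivered? Lyu et al. (2019) answered this question with one inequality for each set of products. We give a short proof of their theorem for arbitrary nonnegative demands with finite means. The demand is first rounded to finitely many scenarios in a way that preserves every inequality exactly. One maximum flow then allocates capacity in these scenarios, and interpolation extends the allocation to all demands. The proof uses only the max-flow min-cut theorem and the fact that a polytope is a finite union of simplices. It needs no submodularity, greedy algorithm, separation of the attainable set, or passage to a limit. The resulting policy is deterministic and meets each target with equality.

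*Key words:* Production Networks; Fill Rate Targets; Maximum Flow; Barycentric Interpolation

## 1. Introduction

A flexible production network lets the planner wait for demand before deciding how to use each plant. Service promises, however, are made in advance. A fill rate target fixes the fraction of a product's expected demand that must be served, so a shortage in one scenario can be offset in another. The scenarios therefore cannot be treated separately, and there are usually infinitely many of them. **When does a single allocation policy meet all the targets?**

One requirement is evident. No set of products can be promised more, on average, than it would receive if it had the network to itself. The main theorem of Lyu et al. (2019, Theorem 1) states that this requirement is also sufficient. Their proof repeats the problem over infinitely many periods and gives priority to the products with the largest accumulated debt. Polymatroid theory and martingale concentration show that the average debts vanish, and a randomization step returns to a single period.

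We show that the theorem is a statement about one finite network. The amount that a set of products can receive is a piecewise affine function of demand. Cover the relevant demands by simplices on which all these functions are affine, and split each demand among the vertices of its simplex. None of the expectations in the theorem changes, and only finitely many scenarios remain. Copies of the production network, one per scenario, can then be joined into a network whose cuts are controlled by the required inequalities.

The paper makes two contributions.

(1) We prove the theorem at full strength, for any finite network and any nonnegative demand vector with finite means. Demands may be dependent or unbounded, and the inequalities may be tight. The proof consists of two short lemmas and an averaging step.

(2) Under the same assumptions, we deduce that the targets can be met by a finite lottery over weighted maximum flow rules, drawn independently of demand. This recovers the form of policy used by Lyu et al. It is a consequence of the theorem and plays no part in its proof.

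Section 2 discusses earlier work and compares the proofs. Section 3 gives the model, the theorem and the policies, and Section 4 concludes. The proofs are in Appendix A.

## 2. Literature Review

Zhong et al. (2018) characterized the attainable fill rates for a single pooled resource through Blackwell's approachability theorem. Hou et al. (2009) had used debt-based priorities for a related problem in wireless scheduling. Lyu et al. (2019) treated general production networks and also obtained convergence rates for their policy. Jiang et al. (2023) developed a much broader framework based on a semi-infinite linear program and its dual, with index policies arising in the polymatroid case.

The shortest earlier route to the theorem that we know is this duality approach, specialized to the network. A separation argument reduces feasibility to one inequality for each nonnegative weight vector. These inequalities must then be reduced to inequalities for sets. One shows that the maximum flow is submodular in the set of products, applies the greedy theorem of Edmonds (1970), and sums by parts. Table 1 compares the ingredients. All three routes use the max-flow min-cut theorem, which the first two need in order to identify the maximum flow with the formula in the theorem. Our proof applies it to a larger network, and this removes the polymatroid argument altogether.

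**Table 1. Ingredients used in addition to the max-flow min-cut theorem**

| Route | To reach conditions on sets | To handle a general distribution |
|---|---|---|
| Debt policy | Submodularity; greedy theorem | Potential recursion; martingale concentration; limit over periods; randomization |
| Duality | Submodularity; greedy theorem; summation by parts | Separation or semi-infinite duality; attainment on the boundary; measurable optimal flows |
| This paper | Adding up the arcs of a cut | Barycentric coordinates |

Both of our tools have precedents. Networks with nodes for each random state were used by Che et al. (2013) for reduced-form auctions, building on Gale (1957), and by Soprano-Loto et al. (2026) for a single server with finitely many ON/OFF channel states. Our Lemma 2 adapts this idea. Its conclusion also follows from the classical description of sums of polymatroids (Schrijver 2003, Chapter 44), which we do not use.

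Splitting a random vector among the vertices of a simplex underlies barycentric approximation in stochastic programming (Frauendorfer 1992) and dual quantization (Pagès and Wilbertz 2012). The regions on which the value of a linear program is affine go back to Walkup and Wets (1969). Ramirez-Pico and Moreno (2022) obtain exact finite versions of two-stage programs by replacing suitable regions with their conditional means. Interpolating decisions made at vertices is familiar in control (Gutman and Cwikel 1986). Our contribution is to combine exact rounding with the scenario network to prove the fill rate theorem. We are not aware of an earlier proof of it along these lines.

## 3. Model Formulation and Capacity Allocation

### 3.1. Problem Definition

Let $\mathcal I$ be a finite set of products, $\mathcal J$ a finite set of plants, and $\mathcal G\subseteq\mathcal J\times\mathcal I$ the set of links. For $V\subseteq\mathcal I$, let $\Gamma(V)$ be the set of plants linked to some product in $V$. The capacities $S\in\mathbb R_+^{\mathcal J}$ are fixed, and the demand $X$ is a random vector in $\mathbb R_+^{\mathcal I}$. For a vector $a$ and an index set $A$, we write $a(A)=\sum_{k\in A}a_k$. Inequalities between vectors are coordinatewise.

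An *allocation for demand $x$* is a vector $D\in\mathbb R_+^{\mathcal G}$ such that

$$
y_i(D):=\sum_{j:(j,i)\in\mathcal G}D_{j,i}\le x_i\quad\forall i\in\mathcal I,
\qquad
\sum_{i:(j,i)\in\mathcal G}D_{j,i}\le S_j\quad\forall j\in\mathcal J. \tag{1}
$$

Thus $y_i(D)$ is the amount that product $i$ receives. A *policy* is a measurable rule that chooses an allocation $D(x)$ for each $x$, possibly using an independent random draw. It *meets the target* $b\in\mathbb R_+^{\mathcal I}$ if $\mathbf E[y(D(X))]\ge b$.

For demands with finite means, fill rates $\beta_i$ correspond to $b_i=\beta_i\mathbf E[X_i]$. Finite means are needed only to define this target.

### 3.2. Necessary and Sufficient Conditions

For $U\subseteq\mathcal I$, define

$$
f(U|x):=\min_{V\subseteq U}\big\{S(\Gamma(V))+x(U\setminus V)\big\}. \tag{2}
$$

This function is continuous in $x$ and lies between $0$ and $S(\mathcal J)$.

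In any allocation for $x$, the products in $V$ receive at most $S(\Gamma(V))$ in total, and those in $U\setminus V$ receive at most $x(U\setminus V)$. Hence the products in $U$ receive at most $f(U|x)$. Taking expectations shows that a policy can meet $b$ only if

$$
\mathbf E[f(U|X)]\ge b(U)\qquad\forall U\subseteq\mathcal I. \tag{3}
$$

With $b_i=\beta_i\mathbf E[X_i]$, these are conditions (4) of Lyu et al. (2019), and the following statement gives their Theorem 1.

**THEOREM 1.** *Consider a finite network with capacities $S\in\mathbb R_+^{\mathcal J}$, a random demand $X\in\mathbb R_+^{\mathcal I}$, and a target $b\in\mathbb R_+^{\mathcal I}$.*

*(i) If some policy meets $b$, then (3) holds.*

*(ii) If (3) holds, then some deterministic policy satisfies $\mathbf E[y(D(X))]=b$.*

Part (i) has just been shown. Part (ii) rests on two lemmas. The first rounds demand to a finite set without losing anything in (3).

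**LEMMA 1.** *There are a finite set $Z\subset\mathbb R_+^{\mathcal I}$ and Borel functions $\lambda_z:\mathbb R_+^{\mathcal I}\to[0,1]$, $z\in Z$, such that for every $x$ and every $U\subseteq\mathcal I$,*

$$
\sum_{z}\lambda_z(x)=1,\qquad
\sum_{z}\lambda_z(x)\,z\le x,\qquad
\sum_{z}\lambda_z(x)\,f(U|z)=f(U|x). \tag{4}
$$

The second lemma solves the problem for finitely many scenarios.

**LEMMA 2.** *Let $(p_z)$ be a probability distribution on a finite set $Z\subset\mathbb R_+^{\mathcal I}$, and let $b\in\mathbb R_+^{\mathcal I}$. Suppose that $\sum_z p_zf(U|z)\ge b(U)$ for all $U\subseteq\mathcal I$. Then there are allocations $D^z$ for the demands $z\in Z$ with $\sum_z p_z\,y(D^z)=b$.*

Together they define the policy that proves part (ii).

---

**Interpolation Policy**

*Input: the network, capacities $S$, the distribution of $X$, and a target $b$ satisfying (3).*

1. Take $Z$ and $\lambda$ from Lemma 1, and set $p_z=\mathbf E[\lambda_z(X)]$.
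2. Take the allocations $D^z$ from Lemma 2.
3. When demand $x$ is observed, allocate
$$
D(x)=\sum_{z\in Z}\lambda_z(x)\,D^z. \tag{5}
$$

---

**EXAMPLE 1.** Consider the network in Example 1 of Lyu et al. (2019). A plant of capacity 50 serves product $A$, and a plant of capacity 80 serves both $A$ and $B$. Demands are independent and uniform on $[0,100]$, and the required fill rates are $0.96$ and $0.90$. On the square of possible demands,

$$
f(\{A\}|x)=x_A,\qquad f(\{B\}|x)=\min\{x_B,80\},\qquad f(\{A,B\}|x)=x_A+\min\{x_B,80\}-h(x),
$$

where $h(x)=(x_A+\min\{x_B,80\}-130)^+$.

Cut the square along $x_B=80$ and along the broken line through $(100,30)$, $(50,80)$ and $(50,100)$. All three functions are affine on each piece. Triangulate the pieces using their nine vertices.

At the vertices $(100,80)$ and $(100,100)$, where $h=50$, give 80 units to $A$ and 50 to $B$. At the other seven, where $h=0$, give $z_A$ to $A$ and $\min\{z_B,80\}$ to $B$. Interpolation yields

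$$
y_A=x_A-0.4\,h(x),\qquad y_B=\min\{x_B,80\}-0.6\,h(x).
$$

Since $\mathbf E[h(X)]=55/12$, the fill rates are $289/300\approx0.963$ and $0.905$, and both requirements are met. ■

### 3.3. Randomized Anticipative Allocation Policy

Lyu et al. (2019) implement their targets with a particular kind of policy. For a weight vector $w\in\mathbb R^{\mathcal I}$, a *$w$-rule* is a deterministic policy that chooses, at each $x$, an allocation maximizing $w^\top y(D)$ subject to (1). A lottery over such rules is *anticipative* if the weights are drawn independently of demand. Theorem 1 implies that these policies suffice.

**PROPOSITION 1.** *In the setting of Theorem 1, suppose that (3) holds. Then $b$ is met by an anticipative lottery over finitely many $w$-rules, each with positive and pairwise distinct weights.*

## 4. Conclusion

For a finite network with fixed capacities, the fill rate conditions depend on the demand distribution only through the finitely many numbers $p_z$. Once these are known, feasibility is an ordinary maximum flow problem, and its solution extends to every demand by interpolation.

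Our aim has been a simple proof of this characterization. The set $Z$ can be very large, and we make no claim of computational efficiency. The convergence rates of the debt policy (Theorems 2 and 3 of Lyu et al. 2019) are separate results about that algorithm, which we neither use nor reprove.

## Appendix A. Technical Proofs

Sections A.1–A.3 prove Theorem 1. They use two textbook facts, whose proofs are recalled in Section A.5.

- **(F1)** In a finite network that has a cut of finite capacity, there is a flow whose value equals the minimum capacity of a cut (Ford and Fulkerson 1962).
- **(F2)** A polytope, meaning a bounded set defined by finitely many weak linear inequalities, is a finite union of simplices. The simplices need not be full-dimensional.

### A.1. Proof of Theorem 1

Part (i) was proved in Section 3.2. For part (ii), take $Z$ and $\lambda$ from Lemma 1 and set $p_z=\mathbf E[\lambda_z(X)]$. By (4) and (3), $(p_z)$ is a probability distribution with

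$$
\sum_z p_zf(U|z)=\mathbf E[f(U|X)]\ge b(U)\qquad\forall U\subseteq\mathcal I.
$$

Take $D^z$ from Lemma 2 and define the Borel map $D(x)$ by (5). As a convex combination of the $D^z$, it is nonnegative and respects the plant capacities. It also respects demand, because

$$
y(D(x))=\sum_z\lambda_z(x)\,y(D^z)\le\sum_z\lambda_z(x)\,z\le x.
$$

Finally, $\mathbf E[y(D(X))]=\sum_z p_z\,y(D^z)=b$. ■

### A.2. Proof of Lemma 1

Let $M=S(\mathcal J)$. Replacing each $x_i$ by $\min\{x_i,M\}$ does not change $f(U|x)$: any term of (2) that changes is at least $M$ before and after, while the term $V=U$ is at most $M$. It therefore suffices to define $\lambda$ on the box $[0,M]^{\mathcal I}$ and to extend it by this truncation.

Choose a subset $V_U\subseteq U$ for every $U$. The points of the box at which each $V_U$ attains the minimum in (2) form a polytope, and every $f(U|\cdot)$ is affine on it. As the choice varies, these finitely many polytopes cover the box. By (F2), the box is thus a union of simplices $\Delta_1,\dots,\Delta_m$, on each of which every $f(U|\cdot)$ is affine.

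Let $Z$ be the set of their vertices. Let $\lambda(x)$ be the barycentric coordinates of $x$ in the first simplex that contains it, with $\lambda_z(x)=0$ for the other points of $Z$. The map $\lambda$ is Borel, since it is affine on each set $\Delta_k\setminus\bigcup_{l<k}\Delta_l$. Barycentric coordinates sum to one and reproduce affine functions, which gives (4). ■

### A.3. Proof of Lemma 2

Form a network with a source $s$, a sink $t$, and the following arcs for $z\in Z$, $j\in\mathcal J$ and $i\in\mathcal I$:

$$
s\xrightarrow{\ p_zS_j\ }(j,z)\xrightarrow{\ \infty\ }(i,z)\xrightarrow{\ p_zz_i\ }i\xrightarrow{\ b_i\ }t.
$$

The labels are capacities, and the infinite arc is present only when $(j,i)\in\mathcal G$.

Consider any cut of finite capacity. Let $U$ be the set of products $i$ whose node $i$ is on the sink side, and let $V_z$ be the set of $i\in U$ for which $(i,z)$ is also on the sink side. No infinite arc is cut, so $(j,z)$ is on the sink side for every $j\in\Gamma(V_z)$. The cut therefore contains the arcs

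- $i\to t$ for $i\notin U$;
- $s\to(j,z)$ for $j\in\Gamma(V_z)$;
- $(i,z)\to i$ for $i\in U\setminus V_z$.

Its capacity is at least

$$
b(\mathcal I\setminus U)+\sum_z p_z\big[S(\Gamma(V_z))+z(U\setminus V_z)\big]
\ \ge\ b(\mathcal I\setminus U)+\sum_z p_zf(U|z)\ \ge\ b(\mathcal I).
$$

By (F1), some flow has value $b(\mathcal I)$ and hence saturates every arc $i\to t$. Let $D^z_{j,i}$ be its value on $(j,z)\to(i,z)$ divided by $p_z$. If $p_z=0$, these arcs carry no flow, and we set $D^z=0$. Conservation at $(j,z)$ and $(i,z)$ shows that $D^z$ is an allocation for $z$. Conservation at $i$ gives $\sum_z p_z\,y_i(D^z)=b_i$. ■

### A.4. Proof of Proposition 1

This proof uses two further standard facts about a nonempty polyhedron that contains no line (Schrijver 1986, Chapter 8). It is the sum of its recession cone and the convex hull of its vertices. Each vertex is the unique maximizer of $w^\top v$ for a nonempty open set of vectors $w$.

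A $w$-rule exists for every $w$. Indeed, after slack variables are added, (1) has finitely many basic solutions, each affine in $x$. Taking the first one that is best among those feasible at $x$ is a Borel choice of an optimal allocation.

Define

$$
K=\{v\in\mathbb R^{\mathcal I}: v(U)\le\mathbf E[f(U|X)]\ \ \forall U\subseteq\mathcal I\}.
$$

By Theorem 1(i), the mean receipts of every policy lie in $K$.

Conversely, every $v\in K$ is dominated by the mean receipts of some policy. To see this, note that $f(U'|x)\le f(U|x)$ for $U'\subseteq U$, as follows by replacing $V$ with $V\cap U'$ in (2). Taking $U'=\{i\in U:v_i>0\}$ gives $v^+(U)=v(U')\le\mathbf E[f(U|X)]$. Hence Theorem 1(ii) applies to the target $v^+\ge v$.

The recession cone of $K$ is $-\mathbb R_+^{\mathcal I}$, and $b\in K$. Thus $b\le\sum_k\alpha_kv^k$ for some convex combination of vertices $v^k$ of $K$. Choose $w^k$ with distinct coordinates so that $v^k$ is its unique maximizer over $K$. These coordinates are positive, because lowering any coordinate of $v^k$ gives another point of $K$.

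Let $u^k\in K$ be the mean receipts of a $w^k$-rule. This rule is optimal at every demand, so its expected weighted receipts are at least those of a policy that dominates $v^k$. Hence $(w^k)^\top u^k\ge(w^k)^\top v^k$, and uniqueness gives $u^k=v^k$. Using the $w^k$-rule with probability $\alpha_k$, independently of $X$, meets $b$. ■

### A.5. The Two Textbook Facts

We recall the standard arguments so that the proof of Theorem 1 is self-contained.

*(F1), for the network of Section A.3.* The flows form a nonempty compact set, so a maximum flow exists. Let $R$ be the set of nodes reachable from $s$ by moving forward along unsaturated arcs or backward along arcs with positive flow. Then $t\notin R$, since otherwise the flow could be increased. Arcs leaving $R$ are saturated and arcs entering $R$ carry nothing. The value of the flow therefore equals the capacity of this cut, and no cut has smaller capacity than the value of a flow. ■

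*(F2).* Use induction on the dimension, the empty set and a point being trivial. Take a point $a$ in the relative interior of the polytope. Every point of the polytope lies on a segment from $a$ to one of its finitely many proper faces. By induction, each such face is a finite union of simplices. Since $a$ is outside the affine hull of each proper face, joining these simplices to $a$ gives simplices whose union is the polytope. ■
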